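# One-pass Person Re-identification Is a Caching Problem: Tight Memory–Sample Tradeoffs for Online Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A person re-identification (re-id) model is learned from images of the same person, and in a camera network such images arrive far apart. One-pass discriminant analysis can compress the covariance matrix into a sketch, but it still keeps a $d$-dimensional mean for every identity. We determine how far this per-person storage can be reduced by any learner, in the Gaussian model underlying Fisher discriminant analysis (FDA). For every distribution of return times, an $S$-bit learner that recovers $k$ discriminant directions with error $\varepsilon$ yields a plain cache of $\lceil S/k\rceil$ persons that catches $\Omega(d/\varepsilon)$ returns. For independent and identically distributed delays the converse holds up to logarithmic factors. For exponential delays of mean $T$ and small $\varepsilon$, we obtain the sample complexity up to a constant factor: beyond the model itself, order $k$ bits per person in transit are necessary and sufficient to match offline learning. We also prove a sharp threshold. The attainable Fisher score jumps from zero to its maximum after $Td\log_2(d/k)/(2\rho^2S)$ persons, where $\rho$ is the same-person correlation.

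## I. INTRODUCTION

Person re-identification asks whether two images from different cameras show the same person. A standard way to learn a matcher is FDA, which finds the directions along which images of one person agree. Since a camera network produces an endless stream, one would like to learn in a single pass with bounded memory.

Li, Zhong and Zheng [1] proposed Sketch online Discriminant Analysis (SoDA) for this purpose. It replaces the total covariance by a Frequent Directions sketch [2]. However, it also keeps the mean of every identity, so its memory grows by $d$ numbers with each new person. When persons have few images each, this is comparable to storing the data. The model is tested on new persons, so none of these means is wanted for its own sake. One might hope to superpose, hash or sketch them as well.

In this paper we determine how much can be gained in this way. The learner may update its $S$ bits by arbitrary functions. We prove three results.

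1. **Learning is equivalent to caching** (Theorems 1 and 2). For every distribution of return times, an accurate learner can be turned into a cache of $\lceil S/k\rceil$ persons that catches $\Omega(d/\varepsilon)$ returns. For i.i.d. delays, such a cache gives a learner back, at the cost of logarithmic factors. Coding many persons jointly therefore gains at most these factors.

2. **The full tradeoff** (Theorem 3). For exponential delays of mean $T$ and small $\varepsilon$, the number of persons needed is
$$N^*\asymp \frac{Tdk}{S\varepsilon}+\sqrt{\frac{Td}{\varepsilon}}+\frac d\varepsilon .$$
The last two terms are the offline cost. The first can dominate even when $S$ is far larger than $d^2$.

3. **A sharp threshold** (Theorems 4 and 5). Over a wide range of $S$, no learner has a nontrivial Fisher score before $(1-o(1))N_0$ persons, where
$$N_0=\frac{Td\log_2(d/k)}{2\rho^2S}.$$
After $(1+o(1))N_0$ persons the optimal score is attained by an algorithm that stores only the labels of unusual-looking persons.

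The difficulty in the lower bounds is that memory can hold information about the model in a form that becomes readable only when someone returns. We handle it with an imaginary observer, who sees the memory together with partial copies of earlier images. What the observer loses by discarding these copies pays for what the returns unlock.

Sec. II reviews related work. Sec. III gives the model and the algorithms, Sec. IV the theoretical analysis, and Sec. V the conclusion. Standard Gaussian inequalities are stated in the Appendix.

## II. RELATED WORK

**Online person re-identification.** Incremental FDA [3] and SoDA [1] maintain all class means. Deep re-id models use banks of identity centroids [4], whose cost is a recognized obstacle to scaling [5]. The analysis in [1] concerns the error due to the covariance sketch. We know of no earlier memory–sample tradeoff for learning a re-id metric. Our data model is probabilistic linear discriminant analysis [6].

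**Learning with bounded memory.** Following Raz [7], memory bounds have been proved for regression and linear prediction [8]–[10], for planted structures [11] and for subpopulation models [12]. The bounds for linear problems concern memory up to about $d^2$, where a covariance matrix fits. Closer to our setting are tradeoffs for detecting collisions in a stream [13]–[15]. We share their starting point, that $S$ bits say little about most of many independent items. Used directly, this observation limits the learner to $NS/T$ bits of information, which yields neither the factor $1/\varepsilon$ nor the factor $\log(d/k)$.

**Estimating correlations from few bits.** Hadar and Shayevitz [16] estimate Gaussian correlations by sending the index of an extreme sample. Hadar, Liu, Polyanskiy and Shayevitz [17] proved this optimal for a scalar correlation. Our watch list is a streaming form of their idea.

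**Power methods.** Our iterations are the noisy power method [18] and Oja's rule [19]. Geometric growth of the overlap underlies query lower bounds for PCA [20], and a $d\log d$ transition for online PCA is studied in [21]. Revealing a random subset of variables to decouple a posterior is also a known device [22]. The new steps here are the extraction of a cache from an arbitrary learner and the use of discarded side information to bound its progress.

## III. CACHED ONLINE DISCRIMINANT ANALYSIS

### A. The Stream

Fix $\rho\in(0,1)$. The unknown is a matrix $V\in\mathbb R^{d\times k}$ with orthonormal columns. Put $P=VV^T$ and $P^\perp=I-P$. Person $i$ has an independent identity vector $z_i\sim\mathcal N(0,I_k)$ and two images $a_i,b_i$. Each image is $\sqrt\rho\,Vz_i$ plus independent $\mathcal N(0,I-\rho P)$ noise. The between-class, within-class and total covariances are $\mathbf S_b=\rho P$, $\mathbf S_w=I-\rho P$ and $\mathbf S_t=I$. Equivalently,
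$$a_i\sim\mathcal N(0,I),\qquad b_i\mid a_i\sim\mathcal N(\rho Pa_i,\ I-\rho^2P).\tag{1}$$

Person $i$ *arrives* at time $i$, when the learner sees $(i,a_i)$. The person *returns* at time $i+\tau_i$, when the learner sees $(i,b_i)$, and is *in transit* in between. The *schedule* $(\tau_i)$ has delays in $(0,\infty]$ and is independent of $V$ and the images. Simultaneous sightings are shown in label order. In the *exponential schedule*, the delays are i.i.d. exponential with mean $T\ge1$.

An *$S$-bit learner* has a state $M\in\{0,1\}^S$. At each sighting, the new state is any measurable function of the old state, the sighting, the time and a free random seed. At time $N$ it outputs a function of its state and seed. We write $s=S\ln2$.

A *cache with $m$ slots* holds at most $m$ persons in transit. It may admit a person only on arrival and may evict at any time. Its decisions depend only on the schedule so far and on random coins. A *hit* is the return of a person it holds.

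### B. Estimating the Between-class Covariance from Sign Codes

For $U\in\mathbb R^{d\times2k}$ with orthonormal columns, the routine $\mathrm{Probe}(U,n)$ runs a cache on new arrivals. It stores the $2k$ bits $\operatorname{sgn}(U^Ta_i)$ for each cached person. It returns the average of $b_i\operatorname{sgn}(U^Ta_i)^T$ over the first $n$ hits.

> **Algorithm 1 (sign codes).** Put $t_j=c_1\sqrt{d/k}\,(1-\rho/4)^j$ and $n_j=\lceil c_2d\max(1,t_j^{-2})\rceil$. Let $j^*$ be the first $j$ with $t_j\le c_3\sqrt\varepsilon$.
> 1. Draw $U_0$ uniformly.
> 2. For $j=0,\dots,j^*$, compute $Y_j=\mathrm{Probe}(U_j,n_j)$. Let $U_{j+1}$ be an orthonormal basis of a $2k$-dimensional space containing its range.
> 3. Output the top $k$ left singular vectors of $Y_{j^*}$.

The constants $c_1,c_2,c_3$ depend only on $\rho$ and are fixed in the proof of Lemma 3.

### C. Extracting a Discriminant Component from a Watch List

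Fix a small $\delta>0$. Take $\theta$ so large that $p=\Pr\{\mathcal N(0,1)>\theta\}$ satisfies $\ln(3e/p)\le(1+\delta)\theta^2/2$. Put
$$m=\Big\lfloor\frac{2s}{(1+\delta)^2\theta^2}\Big\rfloor,\qquad n=\Big\lceil\frac{\delta d}{\rho^2\theta^2}\Big\rceil .$$
For a unit vector $u$, the routine $\mathrm{Watch}(u)$ examines the next $\lceil2m/p\rceil$ arrivals and lists the first $m$ with $u^Ta_i>\theta$. It returns $(nd)^{-1/2}\sum b_i$, summed over the first $n$ listed persons to return.

> **Algorithm 2 (watch list).** Put $R=\lceil\sqrt{\ln(d/k)}\rceil$. Normalize $u$ after every assignment.
> 1. Draw $u$ uniformly, and replace it by the average of $R$ calls to $\mathrm{Watch}(u)$.
> 2. Repeat $\lceil\ln(d/k)/\ln(1+\delta)\rceil$ times: $u\leftarrow u+\sqrt\delta\,\mathrm{Watch}(u)$.
> 3. Output the average of $R$ calls to $\mathrm{Watch}(u)$.

### D. Computational Complexity

Algorithm 1 stores its cache, $2k$ bits per slot, and $O(dk)$ numbers. It rounds $b_i$ to multiples of $1/(dn_j)$. With probability $0.99$, each stored number then needs only $O(\ln(d/\varepsilon))$ bits. The matrix $U_{j+1}$ is a function of the stored $Y_j$.

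Algorithm 2 stores $O(d)$ numbers and one of at most $(3e/p)^m$ lists. The list takes at most $S/(1+\delta)+1$ bits.

## IV. THEORETICAL ANALYSIS

### A. Fisher Discriminant Analysis

We use the Fisher score of [1], which in our model is
$$J(W)=\frac{\operatorname{tr}(W^T\mathbf S_bW)}{\operatorname{tr}(W^T\mathbf S_wW)}=\frac{\rho\,\omega(W)}{1-\rho\,\omega(W)},\qquad \omega(W)=\frac{\|PW\|_F^2}{\|W\|_F^2}.$$
Its maximum is $\rho/(1-\rho)$. A learner is *$\varepsilon$-accurate* if, for every $V$, with probability at least $0.9$ it outputs $W$ with $k$ orthonormal columns and $\omega(W)\ge1-\varepsilon$. Unless stated otherwise, $c$ denotes positive constants depending only on $\rho$.

Information is measured in nats. Let $\gamma$ be the standard Gaussian law, and write $\mathsf D(X|Z)=\mathbb E\,D(P_{X|Z}\|\gamma)$. This quantity obeys the chain rule and increases with conditioning. It equals $I(X;Z)$ when $X\sim\gamma$, and always
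$$I(V;X|Z)\le\mathsf D(X|V,Z).\tag{2}$$

In the lower bounds we put a prior on $V$ and fix the learner's best seed. Each person is given a *shadow* $y_i$, drawn from $a_i$ by a channel that does not depend on $V$. Let $\mathcal A$ be the set of persons in transit. An observer holds the state and the shadows of a subset $\mathcal G\subseteq\mathcal A$, chosen independently of $V$ and the images. The learner sees neither the shadows nor $\mathcal G$. Put
$$O=(M,(y_j)_{j\in\mathcal G}),\qquad O_i=(M,(y_j)_{j\in\mathcal G\setminus\{i\}}),\qquad\varphi=I(V;O).$$
All information quantities are computed for a fixed schedule and a fixed $\mathcal G$, and are averaged afterwards. They depend only on the past of the schedule. For $i\in\mathcal A$, the noise in $b_i$ and $y_i$ is independent of $(V,a_i,O_i)$.

**Lemma 1.** *An arrival does not increase $\varphi$. Discarding $y_i$ decreases it by $I(V;y_i|O_i)$. A return of $i$ increases it by at most $I(V;b_i|O_i)-\mathbf 1_{i\in\mathcal G}\,I(V;y_i|O_i)$.*

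*Proof.* A new pair $(a_i,y_i)$ is independent of $(V,O)$. After a discard the observer holds $O_i$, and after a return a function of $(O_i,b_i)$. Apply the chain rule and data processing. ∎

### B. Relation between One-pass Learning and Caching

We first show that memory cannot be informative about many persons, even when each is decoded with the help of noisy copies of all the others.

**Lemma 2.** *Let $a_1,\dots,a_n$ be independent standard Gaussian vectors, and let $M$ take at most $e^s$ values. For $0<x<1$, let $\tilde a_j=\sqrt x\,a_j+\sqrt{1-x}\,g_j$ with fresh standard Gaussian $g_j$. Then*
$$\sum_iI(a_i;M,\tilde a_{-i})\le\frac{s}{1-x}.$$

*Proof.* The $i$-th term equals $I(\tilde a_i;M|\tilde a_{-i})+I(a_i;M|\tilde a)$. The $a_i$ are independent given $\tilde a$, so the second parts sum to at most $s$.

The first parts equal $\mathsf D(\tilde a_i|M,\tilde a_{-i})$. Fix a value of $M$, and let $\mu$ be the conditional law of $(a_1,\dots,a_n)$. Apply (G1) of the Appendix in each block and add. By (G2), the sum is at most
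$$\tfrac12\mathcal I(\mu^x)=xF_\mu'(x)\le\frac{x}{1-x}F_\mu(1).$$
Finally, $\mathbb EF_\mu(1)=I(a_1,\dots,a_n;M)\le s$. ∎

**Theorem 1.** *There is $c_0=c_0(\rho)>0$ with the following property. Let $k\le d/4$ and $\varepsilon\le1/8$, and let the schedule have any distribution. If some $S$-bit learner is $\varepsilon$-accurate at time $N$, then some cache with $\lceil S/k\rceil$ slots has at least $c_0d/\varepsilon$ expected hits by time $N$.*

*Proof.* **Step 1: the information needed.** Choose $\alpha\in(0,\pi/4]$ with $\sin^2\alpha=4\varepsilon$, and take
$$V=\begin{pmatrix}\cos\alpha\;I_k\\ \sin\alpha\;Q\end{pmatrix},$$
where $Q$ is uniform among $(d-k)\times k$ matrices with orthonormal columns $q_j$.

Divide the lower left block of $WW^T$ by $\cos\alpha\sin\alpha$, and project its columns onto the unit ball. Call the result $\hat Q$. On success $\|WW^T-P\|_F^2\le2k\varepsilon$, so $\|\hat Q-Q\|_F^2\le k/2$. On failure this error is at most $4k$. Hence $\mathbb E\|\hat Q-Q\|_F^2\le0.9k$.

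Given $q_{<j}$, the column $q_j$ is uniform on the unit sphere of a space of dimension at least $d/2$. By the chain rule and (G4), at time $N$,
$$\mathbb E\varphi\ge\frac d4\sum_j\mathbb E\big\|\mathbb E[q_j|M,q_{<j}]\big\|^2\ge\frac d4\big(k-\mathbb E\|\hat Q-Q\|_F^2\big)\ge\frac{dk}{40}.\tag{3}$$

**Step 2: each person's share of the memory.** Split vectors as $a=(a',a'')\in\mathbb R^k\times\mathbb R^{d-k}$. Put $r=\rho\cos^2\alpha$. Take $\mathcal G=\mathcal A$ and shadows $y_i=\sqrt r\,a_i'+\sqrt{1-r}\,g_i$. For $i\in\mathcal A$ define
$$\beta_i=I\big(a_i;\ M,(y_j,b_j)_{j\in\mathcal A\setminus\{i\}}\ \big|\ V\big).$$

The share $\beta_i$ never increases while $i$ is in transit. An arrival adds variables that are independent of the earlier ones given $V$. The return of $j$ uses only $b_j$, which is already on the list.

Given $V$, both $y_j$ and $b_j$ can be simulated from independent noisy copies $\sqrt\rho\,a_j+\sqrt{1-\rho}\,g$, because $r\le\rho$ and $\rho^2\le\rho$. The mean of two such copies is sufficient for $a_j$. After scaling it is $\tilde a_j$ with $x/(1-x)=2\rho/(1-\rho)$. Lemma 2 therefore gives, at all times,
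$$\sum_{i\in\mathcal A}\beta_i\le\frac{1+\rho}{1-\rho}\,s.\tag{4}$$

**Step 3: the gain from a return.** We claim that
$$I(V;b_i|O_i)-I(V;y_i|O_i)\le c\,\varepsilon\min(\beta_i,k).\tag{5}$$
Drop the index on $a,b,y$, and note that $\mathsf D(a|V,O_i)\le\beta_i$. Since $O_i$ involves neither $y$ nor $b$, we may couple them as we like in proving (5). Put
$$\xi=\sigma Q^Ta''+\sqrt{1-\sigma^2}\,g,\qquad\sigma^2=\frac{\rho^2\cos^2\alpha\sin^2\alpha}{1-r}\le\min\Big(\rho^2,\frac{4\varepsilon}{1-\rho}\Big),$$
with $g$ fresh. Given $(V,a)$, the vector $\sqrt r\,y+\sqrt{1-r}\,\xi$ has mean $\rho\cos\alpha\,V^Ta$ and covariance $(1-\rho^2\cos^2\alpha)I$. By (1), this is the law of $b'$. The chain rule and (2) give
$$I(V;b|O_i)\le I(V;y|O_i)+\mathsf D(\xi|y,V,O_i)+\mathsf D(b''|b',V,O_i).$$

By (G2) and data processing, the middle term is at most $\sigma^2\mathsf D(a''|y,V,O_i)\le\sigma^2\beta_i$. Conditioning also on $a$ bounds it by $-\frac k2\ln(1-\sigma^2)\le c\varepsilon k$.

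For the last term let $F(x)=\mathsf D(\sqrt x\,V^Ta+\sqrt{1-x}\,g\mid V,O_i)$. This function is convex and nonnegative, with $F(1)\le\beta_i$. The term equals
$$\mathsf D(b|V,O_i)-\mathsf D(b'|V,O_i)=F(\rho^2)-F(\rho^2\cos^2\alpha)\le\frac{4\varepsilon\beta_i}{1-\rho^2}.$$
Conditioning also on $a$ bounds it by $\frac k2\ln\frac{1-\rho^2\cos^2\alpha}{1-\rho^2}\le c\varepsilon k$. This proves (5).

Let $\beta_i^-$ be the share of $i$ just before returning. Lemma 1, (3) and (5) give
$$\mathbb E\sum_{i\text{ returns by }N}\min(1,\beta_i^-/k)\ge\frac{d}{c\varepsilon}.\tag{6}$$

**Step 4: the cache.** Let $m=\lceil S/k\rceil$ and $p_i=\frac{1-\rho}{2(1+\rho)}\min(1,\beta_i/k)$. These numbers are functions of the past schedule and never increase. By (4), they sum to at most $m/2$.

Draw independent uniform $\chi_i\in[0,1]$, and call a person in transit *wanted* while $\chi_i<p_i$. Evict persons as soon as they are unwanted. Admit a wanted arrival if fewer than $m$ others are wanted. Given the schedule, this last event is independent of $\chi_i$, and it has probability at least $1/2$ by Markov's inequality. So the return of $i$ is a hit with probability at least half the value of $p_i$ just before it. Now apply (6). ∎

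For the converse we analyze Algorithm 1, in a model wider than (1).

**Lemma 3.** *Let $k\le d/4$ and $e^{-d}\le\varepsilon\le1/8$. Let $(a_i,b_i)$ be i.i.d. centered Gaussian pairs with common covariance $\mathbf S_t$ and cross-covariance $\mathbf S_b\succeq0$. Assume $\|\mathbf S_t-I\|\le c_3\sqrt\varepsilon$ and $\lambda_k(\mathbf S_b)-\lambda_{k+1}(\mathbf S_b)\ge\rho$. Let $V$ span the top $k$ eigenvectors of $\mathbf S_b$. With probability at least $0.95$, Algorithm 1 run to completion outputs $W$ with $\|P^\perp W\|^2\le\varepsilon$.*

*Proof.* A cache ignores the images, so a probe averages $n$ i.i.d. terms. Its output is $Y=\mathbf S_bUD+G$, where $G$ is the sampling and rounding error. The matrix $D$ is diagonal, with entries $(2/\pi)^{1/2}(u^T\mathbf S_tu)^{-1/2}\ge1/2$ for the columns $u$ of $U$.

The vector $\operatorname{sgn}(U^Ta)$ is $O(1)$-subgaussian. Indeed, write $U^Ta=g_1/\sqrt2+g_2$ with $g_1$ standard and $g_2$ independent. Given $g_2$ the signs are independent, and their conditional mean is a Lipschitz function of $g_2$. Bernstein's inequality and a net argument [25] now show that in round $j$, with probability at least $1-4e^{-j-10}$,
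$$\|G\|\le c\sqrt{d/n_j},\qquad\|V^TG\|\le c\sqrt{(k+j+10)/n_j}.\tag{7}$$
Here we used $j^*\le cd$.

Let $t(U)$ be the minimum of $\|P^\perp X\|$ over $X=UB$ with $V^TX=I$. For large $c_1$, we have $t(U_0)\le t_0$ with probability $0.99$. To see this, take $X=\Omega(V^T\Omega)^\dagger$, where $\Omega$ is a Gaussian matrix with the same range as $U_0$. With that probability $\|\Omega\|=O(\sqrt d)$ and $\|(V^T\Omega)^\dagger\|=O(1/\sqrt k)$ [26].

Suppose $t(U_j)\le t_j$, with minimizer $X=U_jB$. Then $\|B\|\le1+t_j$, and $YD^{-1}B=\mathbf S_bX+GD^{-1}B$. For large $c_2$, (7) gives
$$2\|G\|(1+t_j)\le\rho t_j/4,\qquad2\|V^TG\|(1+t_j)\le\rho/4,$$
the second because $(1-\rho/4)^j\sqrt{j+11}$ is bounded. Since $\lambda_k\le2$,
$$t(U_{j+1})\le\frac{\lambda_{k+1}+\rho/4}{\lambda_k-\rho/4}\,t_j\le t_{j+1}.$$

In the last round, put $\eta=c_3\sqrt\varepsilon$. Then $\|(I-UU^T)V\|\le\eta$ and $\|G\|\le\eta$, so
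$$\sqrt{\pi/2}\;YU^T=\mathbf S_bP+\mathbf S_bP^\perp UU^TP^\perp+O(\eta).$$
The main term is block diagonal. Its singular values are at least $\lambda_k$ on the range of $P$ and at most $\lambda_{k+1}$ on the complement. Wedin's perturbation theorem gives $\|P^\perp W\|=O(\eta/\rho)$, which is at most $\sqrt\varepsilon$ for small $c_3$. ∎

The definition of $n_j$ gives
$$\sum_jn_j\le cd\Big(\ln\frac dk+\frac1\varepsilon\Big),\qquad\sum_j\sqrt{n_j}\le c\sqrt d\Big(\ln\frac dk+\frac1{\sqrt\varepsilon}\Big).\tag{8}$$

**Theorem 2.** *Let $k\le d/4$ and $e^{-d}\le\varepsilon\le1/8$, and let the delays be i.i.d. with no finite atom. Suppose a cache with $m$ slots has $h\ge c_0d/\varepsilon$ expected hits by time $N$. Then there is an $\varepsilon$-accurate learner at time $cN\ln(d/\varepsilon)$ that uses at most*
$$c\big(m(k+\ln N)+dk\ln(d/\varepsilon)\big)\ \text{bits}.$$

*Proof.* We first replace the cache by one that needs little memory. Let $\ell_i\le N-i$ be the age at which it would drop person $i$ if $\tau_i$ were infinite, with $\ell_i=0$ if $i$ is not admitted. Then $\ell_i$ is independent of $\tau_i$. Almost surely, $i$ is held until age $\min(\ell_i,\tau_i)$ and is a hit exactly when $\tau_i<\ell_i$.

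Use the seed to draw independent copies $\ell_i'$ of the $\ell_i$, and reset each to zero with probability $1/2$. Call $i$ wanted until age $\min(\ell_i',\tau_i)$. At any time, at most $m/2$ persons are wanted in expectation. The admission rule of Step 4 therefore gives a number of hits $H$ with $\mathbb EH\ge h/4$. This cache stores only $m$ labels.

Moreover, $H$ is at most a sum of independent indicators with total mean $h/2$, so $\mathbb EH^2\le h/2+h^2/4$. The Paley–Zygmund inequality gives $\Pr\{H\ge h/8\}\ge1/c$.

Run this cache on consecutive blocks of $N$ arrivals. A probe with $n$ hits takes $O(1+n/h)$ blocks in expectation. By (8), all probes together take $O(\ln(d/\varepsilon))$ blocks. Markov's inequality and Lemma 3 finish the proof. ∎

For exponential delays the two sides meet. Let $N^*(S,\varepsilon)$ be the first time at which some $S$-bit learner is $\varepsilon$-accurate.

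**Theorem 3.** *Consider the exponential schedule. Let $k\le d/4$, $e^{-d}\le\varepsilon\le1/8$ and $S\ge c\,dk\ln(Td/\varepsilon)$. Then*
$$\frac\Psi c\le N^*(S,\varepsilon)\le c\Big(1+\sqrt\varepsilon\ln\frac dk\Big)\Psi,\qquad\Psi=\frac{Tdk}{S\varepsilon}+\sqrt{\frac{Td}\varepsilon}+\frac d\varepsilon .$$

*Proof.* Every held person returns at rate $1/T$. So a cache with $m$ slots has at most $\min\{Nm/T,\ N^2/(2T),\ N\}$ expected hits, and Theorem 1 gives the lower bound.

For the upper bound, implement $\mathrm{Probe}(U,n)$ with $m=\min(\lfloor S/(4k)\rfloor,\lceil\sqrt{nT}\rceil)$. Admit $m$ consecutive arrivals, whose labels need not be stored individually. Wait until at least half have returned, empty the cache, and repeat. Stop at the $n$-th hit.

During a wait, hits occur at rate at least $m/(2T)$. The admission phases take $O(m+n)$ time in all. The expected duration is therefore $O(nTk/S+\sqrt{nT}+n)$. Sum over the rounds using (8), and apply Markov's inequality and Lemma 3. ∎

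### C. When Does the Fisher Score Become Nontrivial?

We now ask when any useful projection can first be found. Let $\psi(x)=x\ln x-x+1$.

**Lemma 4.** *For $L\ge0$, $0\le x\le e^L$, $y\ge0$ and $\delta>0$,*
$$\psi(x)\le(1+\delta)\psi(y)+(1+1/\delta)(2+L)(\sqrt x-\sqrt y)^2.$$

*Proof.* Replacing $y$ by $\min(y,e^L)$ only decreases the right side. We claim that $x\ln^2x\le(2+\max(\ln x,0))\psi(x)$. For $x\le1$, the difference of the two sides has derivative $-\ln^2x$ and vanishes at $1$. For $x\ge1$, the claim is the inequality $(x+1)\ln x\ge2(x-1)$. Hence $u\mapsto\sqrt{\psi(u^2)}$ is $\sqrt{2+L}$-Lipschitz on $[0,e^{L/2}]$. Square the resulting bound. ∎

**Theorem 4.** *Consider the exponential schedule with $V$ uniform. Let $0<\delta\le1/2$ and $L=k\ln\frac4{1-\rho^2}+8\ln(2N)$, and assume $N(2+L)\le\delta^2T/6$. The output $W\neq0$ of any $S$-bit learner at time $N$ satisfies*
$$\mathbb E\,\omega(W)\le\frac{k\ln(1/\delta)+2}{(1-\delta)d}\,e^{\kappa N},\qquad\kappa=\frac{1+\delta}{(1-\delta)^2}\cdot\frac{2\rho^2(s+\ln d+1)}{Td}.$$

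*Proof.* **Step 1: an observer who forgets.** Take $y_i=a_i$. Person $i$ enters $\mathcal G$ on arrival with probability $\delta e^{-i/N}$, and each held shadow is discarded at rate $1/N$. Given the schedule, at time $t$ the persons in $\mathcal A$ belong to $\mathcal G$ independently, each with probability $\nu=\delta e^{-t/N}\in[\delta/3,\delta]$.

Let $\Phi(t)=\mathbb E\varphi$. The information about $V$ in all $2N$ images is finite. Two or more returns or discards occur in an interval of length $\Delta$ with probability $O(\Delta^2)$. So on a grid of mesh $\Delta$ containing the integers, Lemma 1 gives $\Phi(t+\Delta)\le\Phi(t)+\Delta\,\mathcal R(t)+O(\Delta^2)$ uniformly, where
$$\mathcal R=\mathbb E\Big[\frac1T\sum_{i\in\mathcal A}I(V;b_i|O_i)-\frac1N\sum_{i\in\mathcal G}I(V;a_i|O_i)\Big].\tag{9}$$

**Step 2: one return.** Fix $i\in\mathcal A$ and a value of $O_i$. Let $\pi$ and $\mu$ be the conditional laws of $V$ and $a_i$. Let $\mu_V$ be the law of $a_i$ given also $V$. Put $q_i=\|\mathbb E_\pi P\|$ and $D_i=D(\mu\|\gamma)$.

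Let $f_V$ and $\bar f_V$ be the densities, relative to $\gamma$, of $\rho V^Ta+\sqrt{1-\rho^2}\,g$ for $a\sim\mu_V$ and $a\sim\mu$. By (1) and (2), the conditional information between $V$ and $b_i$ is at most $\mathbb E_\pi\int\psi(f_V)\,d\gamma$. By (G2) and (G3),
$$\mathbb E_\pi\int\psi(\bar f_V)\,d\gamma\le\rho^2q_iD_i .$$
Squared Hellinger distance is at most relative entropy, so data processing gives
$$\int\big(\sqrt{f_V}-\sqrt{\bar f_V}\big)^2d\gamma\le D(\mu_V\|\mu).$$
The right side averages to $I(V;a_i|O_i)$.

Gaussian smoothing gives $f_V(z)\le e^{\Lambda(z)}$, where $\Lambda(z)=\frac12\|z\|^2-\frac k2\ln(1-\rho^2)$. Where $\Lambda\le L$, apply Lemma 4. Elsewhere use $\psi(f_V)\le1+\Lambda f_V$. Since $f_V$ averages to $1$ over $(V,O_i)$, this region contributes on average at most
$$\int_{\Lambda>L}(1+\Lambda)\,d\gamma\le4e^{-L/4}\int e^{\Lambda/2}d\gamma=N^{-2}.$$
With $K=(1+1/\delta)(2+L)$, we conclude that
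$$I(V;b_i|O_i)\le(1+\delta)\rho^2\,\mathbb E[q_iD_i]+K\,I(V;a_i|O_i)+N^{-2}.\tag{10}$$

**Step 3: cancellation.** The quantities in (10) depend on $\mathcal G$ only through $\mathcal G\setminus\{i\}$. In expectation, their sums over $\mathcal G$ and over $\mathcal A\setminus\mathcal G$ are therefore $\nu$ and $1-\nu$ times their sums over $\mathcal A$. The hypothesis gives $K/T\le\delta/(3N)\le\nu/N$. So the discards in (9) cancel the middle term of (10).

For $i\notin\mathcal G$ we have $O_i=O$ and $q_i=q:=\|\mathbb E[P|O]\|$. Thus
$$\mathcal R\le\frac{(1+\delta)\rho^2}{(1-\delta)T}\,\mathbb E\Big[q\sum_{i\in\mathcal A\setminus\mathcal G}D_i\Big]+\frac1N.\tag{11}$$

**Step 4: growth.** Let $Z=-\ln\Pr\{M\mid(a_j)_{j\in\mathcal G}\}$, so that $\mathbb Ee^Z\le e^s$. Given $O$, the images $(a_i)_{i\in\mathcal A\setminus\mathcal G}$ have joint density at most $e^Z$ relative to $\gamma$. Relative entropy with respect to a product law is superadditive, so the sum in (11) is at most $Z$. Since $1/d\le q\le1$,
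$$\mathbb E[qZ]\le(s+\ln d)\mathbb Eq+\mathbb E(Z-s-\ln d)_+\le(s+\ln d+1)\mathbb Eq.$$

Put $\Phi_0=\frac k2\ln(1/\delta)$. By (G5),
$$\mathbb Eq\le\frac{2(\Phi+\Phi_0)}{(1-\delta)d}.\tag{12}$$
Hence $\mathcal R\le\kappa(\Phi+\Phi_0)+1/N$. Iterating over the grid and letting $\Delta\to0$ gives $\Phi(N)+\Phi_0\le(\Phi_0+1)e^{\kappa N}$. Finally $\mathbb E[\omega(W)|O]\le q$, and (12) completes the proof. ∎

The watch list attains this rate of growth.

**Theorem 5.** *Consider the exponential schedule with $\rho$ fixed. Suppose that $d/k\to\infty$, that $d(k+\ln T)\ln(d/k)=o(S)$, and that $S=o(\sqrt{Td})$. Let $N_0=Td\log_2(d/k)/(2\rho^2S)$, and fix $\eta\in(0,1)$.*

*(a) If $N\le(1-\eta)N_0$ and $V$ is uniform, every $S$-bit learner has $\mathbb EJ(W)\to0$. If $k$ is bounded, no rule based on its final state can tell two fresh images of one person from images of two persons with advantage bounded away from zero.*

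*(b) If $N\ge(1+\eta)N_0$, then for small fixed $\delta$, Algorithm 2 uses at most $S$ bits, and $J(W)\to\rho/(1-\rho)$ in probability for every $V$.*

*Proof of (a).* For small fixed $\delta$, the hypothesis of Theorem 4 eventually holds, and $\kappa N\le(1-\eta/2)\ln(d/k)$. So $\mathbb E\omega\le\mathbb Eq=O((k/d)^{\eta/2})\to0$.

Images of two different persons have law $\gamma$. Let $P,P'$ be independent draws from the posterior given $O$. A Gaussian integral in the coordinates $(a\pm b)/\sqrt2$ shows that the conditional law of a same-person pair has $\chi^2$-divergence
$$\mathbb E\det(I-\rho^2PP')^{-1}-1\le c_k\,\mathbb E\operatorname{tr}(PP')\le c_kkq$$
from $\gamma$, where $c_k$ depends on $k$ and $\rho$. Its expectation tends to zero.

*Proof of (b).* The hypotheses give $d=o(T)$ and $n=o(m)$. Store numbers to precision $T^{-10}$. They take $O(d\ln T)=o(S)$ bits, so the algorithm fits in memory. Rounding changes the estimates below by factors $1+O(d^{-2})$, which we absorb. There are $O(\ln d)$ calls to Watch.

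*Duration.* A list fails to fill with probability at most $e^{-m/4}$. Its window has length $O(m)=o(nT/m)$, because $S^2=o(Td)$. The remaining wait is dominated by a sum of $n$ exponentials of rate $(m-n)/T$. With probability $1-o(1)$, every call therefore lasts at most $(1+\delta)^4\delta Td/(2\rho^2s)$. The total time is at most
$$(1+o(1))(1+\delta)^4\frac{\delta}{\ln(1+\delta)}N_0\le(1+\eta)N_0 .$$

*One call.* Given the schedule and the numbers $u^Ta_i$, the $b_i$ are independent with laws $\mathcal N(\rho(u^Ta_i)Pu,\ I-\rho^2Puu^TP)$. Thus
$$\mathrm{Watch}(u)=\lambda Pu+g/\sqrt d,\qquad\lambda\ge\sqrt\delta,\quad g\sim\mathcal N(0,I-\rho^2Puu^TP).$$
Write $x=\|Pu\|$ and $v=(1-x^2)/x^2$.

*Averaging.* Suppose $Rdx^2\to\infty$. With probability $1-o(1)$, the average $\bar y$ of $R$ calls has $\|P\bar y\|\ge\sqrt\delta\,x/2$ and $\|P^\perp\bar y\|^2\le2/R$. The new value of $v$ is then at most $8/(\delta Rx^2)$. The random start has $x^2\ge k/(d\sqrt R)$ with probability $1-o(1)$. So line 1 gives
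$$v_0\le\bar v:=\frac{8d}{\delta k\sqrt R}=o(d/k).$$

*Growth.* In line 2, let $u^+=u+\sqrt\delta\,\mathrm{Watch}(u)$ and $\zeta=\langle g,Pu\rangle/x$. Given the past, $\zeta$ is a centered Gaussian of variance at most $1$. Except with probability $e^{-\Omega(d^{1/3})}$,
$$\|Pu^+\|\ge(1+\delta)x-|\zeta|/\sqrt d,\qquad\|P^\perp u^+\|^2\le(1+d^{-1/3})(1-x^2+\delta).$$
Put $\eta_j=|\zeta_j|\sqrt{(1+v_j)/d}$. When $\eta_j<1$, these bounds give
$$v_{j+1}\le\frac{1+d^{-1/3}}{(1-\eta_j)^2}\cdot\frac{v_j+\delta}{1+\delta}.$$
Let $\Gamma_j$ be the product of the first factors over the steps before $j$. By induction, $v_j\le\Gamma_j(1+\bar v(1+\delta)^{-j})$. As long as $\Gamma_j\le2$,
$$\eta_j\le|\zeta_j|\sqrt{\big(3+2\bar v(1+\delta)^{-j}\big)/d}.$$
The right sides have expected sum $o(1)$, so with probability $1-o(1)$ we have $\Gamma_j\le2$ throughout. After line 2, $v\le2(1+\bar vk/d)\le4$. Line 3 then gives $v\le40/(\delta R)\to0$, that is, $\omega\to1$. ∎

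### D. Discussion

*1) One-pass learning vs. offline FDA.* Let $\varepsilon\le\ln^{-2}(d/k)$ in Theorem 3. Unlimited memory needs $N\asymp\sqrt{Td/\varepsilon}+d/\varepsilon$ persons. A one-pass learner matches this order exactly when $S\gtrsim k\min(N,T)$, and $\min(N,T)$ is the order of the number of persons in transit. Below that level, the data needed grow in inverse proportion to the memory. Theorem 1 does not exclude sketches that mix many persons together. It shows that any such sketch implies the existence of a comparable cache.

*2) Comparison with SoDA.* Table I lists what each method stores. Our algorithms save space because they compress each person along the current estimate of the discriminant directions.

**Table I. Storage of one-pass methods**

| Method | Shared storage | Storage for persons |
|---|---|---|
| SoDA [1], sketch size $\ell$ | $O(\ell d)$ numbers | $d$ numbers for every person seen |
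| Algorithm 1 | $O(dk)$ numbers | $2k$ bits per cached person, plus a label for general delays |
| Algorithm 2 | $O(d)$ numbers | labels only |

Our lower bounds hold even though the total covariance is known. When it is unknown, one can whiten with the sample covariance of $O(d/\varepsilon)$ first images, at the cost of $O(d^2)$ further numbers. Lemma 3 tolerates the remaining error.

*3) Limits.* The results concern Gaussian features, consecutive labels and at most two sightings per person. For general delays, the two directions of the equivalence differ by logarithmic factors. For exponential delays and constant $\varepsilon$, a factor $\ln(d/k)$ remains open for recovering all $k$ directions. Theorem 5 settles the time to find the first direction. We report no experiments.

## V. CONCLUSION

In the Gaussian model, one-pass re-id must remember persons until they return, and no encoding does this much better than a cache of short codes. For exponential delays and small error, this gives the memory–sample tradeoff up to a constant factor. The time at which learning first becomes possible is determined with its exact leading constant.

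## REFERENCES

[1] W.-H. Li, Z. Zhong, and W.-S. Zheng. One-pass person re-identification by sketch online discriminant analysis. arXiv:1711.03368, 2017.

[2] E. Liberty. Simple and deterministic matrix sketching. In *KDD*, 2013.

[3] S. Pang, S. Ozawa, and N. Kasabov. Incremental linear discriminant analysis for classification of data streams. *IEEE Trans. SMC-B*, 2005.

[4] Y. Zhao et al. Learning to generalize unseen domains via memory-based multi-source meta-learning for person re-identification. arXiv:2012.00417, 2020.

[5] S. Liao and L. Shao. Graph sampling based deep metric learning for generalizable person re-identification. arXiv:2104.01546, 2021.

[6] S. Ioffe. Probabilistic linear discriminant analysis. In *ECCV*, 2006.

[7] R. Raz. Fast learning requires good memory. In *FOCS*, 2016.

[8] V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. In *STOC*, 2019.

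[9] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. In *COLT*, 2019.

[10] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, 2026.

[11] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

[12] G. Brown, M. Bun, and A. Smith. Strong memory lower bounds for learning natural models. In *COLT*, 2022.

[13] I. Diakonikolas, T. Gouleakis, D. Kane, and S. Rao. Communication and memory efficient testing of discrete distributions. In *COLT*, 2019.

[14] J. Jaeger and S. Tessaro. Tight time-memory trade-offs for symmetric encryption. In *EUROCRYPT*, 2019.

[15] I. Dinur. On the streaming indistinguishability of a random permutation and a random function. In *EUROCRYPT*, 2020.

[16] U. Hadar and O. Shayevitz. Distributed estimation of Gaussian correlations. *IEEE Trans. Inf. Theory*, 2019.

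[17] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[18] M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. In *NIPS*, 2014.

[19] E. Oja. Simplified neuron model as a principal component analyzer. *J. Math. Biol.*, 1982.

[20] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

[21] A. Dey. The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$. arXiv:2607.23914, 2026.

[22] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[23] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[24] E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA*, 2009.

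[25] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[26] N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

## APPENDIX

**Gaussian inequalities.** Let $\mu=f\gamma$ have $D(\mu\|\gamma)<\infty$, and put $\mathcal I(\mu)=\int\|\nabla f\|^2/f\,d\gamma$. For $X\sim\mu$ and an independent $g\sim\gamma$, let $\mu^x$ be the law of $\sqrt x\,X+\sqrt{1-x}\,g$. Put $F_\mu(x)=D(\mu^x\|\gamma)$.

**(G1)** $D(\mu\|\gamma)\le\mathcal I(\mu)/2$. This is Gross's logarithmic Sobolev inequality [23, Ch. 5].

**(G2)** $F_\mu$ is continuous and convex on $[0,1]$, with $F_\mu(0)=0$ and $2xF_\mu'(x)=\mathcal I(\mu^x)$ for $0<x<1$. In particular, $F_\mu(x)\le xF_\mu(1)$. This restates de Bruijn's identity and the decay $\mathcal I(\mu^{xy})\le x\,\mathcal I(\mu^y)$ along the Ornstein–Uhlenbeck flow [23, Ch. 5].

**(G3)** For any law $\pi$ on $d\times k$ matrices with orthonormal columns,
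$$\int D(\operatorname{law}(V^TX)\|\gamma)\,d\pi(V)\le\|\mathbb E_\pi VV^T\|\,D(\mu\|\gamma).$$
This is an entropic Brascamp–Lieb inequality [24]. By Cauchy–Schwarz, the law of $V^TX$ has Fisher information at most $\int\|V^T\nabla f\|^2/f\,d\gamma$. Apply this to $\mu^x$, average over $V$, and integrate in $x$ using (G2).

**(G4)** Let $\pi_0$ be uniform on the unit sphere of $\mathbb R^n$. Then $D(\pi\|\pi_0)\ge\frac n2\|\mathbb E_\pi u\|^2$. This follows from $\mathbb E_{\pi_0}e^{\langle w,u\rangle}\le e^{\|w\|^2/(2n)}$ and the Donsker–Varadhan formula.

**(G5)** Let $\pi_0$ be the uniform law of $V$, and let $0<\delta<1$. Then
$$\frac{(1-\delta)d}2\,\|\mathbb E_\pi VV^T\|\le D(\pi\|\pi_0)+\frac k2\ln\frac1\delta .$$
For a unit vector $u$, the variable $B=\|V^Tu\|^2$ times an independent $\chi_d^2$ variable has law $\chi_k^2$ under $\pi_0$. Jensen's inequality gives $\mathbb E_{\pi_0}e^{(1-\delta)dB/2}\le\delta^{-k/2}$. Apply the Donsker–Varadhan formula and maximize over $u$.
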